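# Benign Overfitting Does Occur in Diffusion Models, Up to a Sharp Limit

Claude

*Autonomous unpublished manuscript*

## Abstract

Farghly, Dupuis, Durmus and Şimşekli showed that the empirical and population score matching losses cannot both lie below a small constant without exponentially many samples. They also argued that score matching lacks the mechanism that makes overfitting benign in regression. In regression, however, benign overfitting is measured against the Bayes risk. We determine how far their conclusions extend to that scale, for the unrestricted and the linear empirical risk minimizers. For every data distribution in $\mathbb R^d$ and every sample size, an ELBO-weighted training loss that lies $gd$ below the Bayes risk forces an excess test loss of at least $\frac d2(e^{2g}-1-2g)-o(d)$. This function of $g$ is optimal. Benign overfitting is therefore impossible when the Bayes risk is of order $d$, and we show that it occurs at every smaller diverging order. For Gaussian data at a single noise level, we give necessary and sufficient conditions. The empirical score is benign exactly in a window next to the collapse time. The linear score is benign at some noise level for exactly those covariances that satisfy the effective rank condition of linear regression. The linear random feature model can also exhibit double descent.

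## 1 Introduction

A predictor overfits benignly when its training loss is negligible compared with the Bayes risk while its test loss approaches that risk. For minimum-norm linear regression, Bartlett et al. (2020) characterized the covariances under which fitting the noise is harmless. Diffusion models are trained by least squares too, so the same question applies to them.

Farghly et al. (2026), henceforth FDDS, give a negative answer in two parts. Their Theorem 3.1 shows that the ELBO-weighted empirical and population explicit score matching losses cannot both be at most $1/32$, unless the sample size is exponential in the intrinsic dimension. Their Section 4 solves a linear random feature model on isotropic Gaussian data. There they find a U-shaped test loss, and argue that score matching cannot benefit from the alignment between target and covariance that helps regression.

Both parts leave a gap. The Bayes risk of denoising grows with the dimension, so an excess loss of $1/32$ is compatible with benign overfitting in the classical sense. Moreover, regression learns a signal while interpolating only when the covariance is far from isotropic. We close both gaps for exact minimizers of the training loss, which are the analogues of the interpolators studied in regression.

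Our contributions are the following.

- In Section 3, we prove a distribution-free lower bound on the excess test loss in terms of the amount of overfitting. It is of order $d$, and we show that it is attained. Below this scale, we construct data on which the global minimizer overfits benignly with polynomially many samples.
- In Section 4.1, we characterize the noise levels at which the empirical score overfits Gaussian data benignly.
- In Section 4.2, we do the same for the linear score and recover the condition of Bartlett et al. We also exhibit double descent in the random feature model of FDDS.

**Notations.** We write $x_+=\max(x,0)$, and $x\ll y$ when $x/y\to0$. The identity matrix is $\mathrm{Id}$, the standard Gaussian density on $\mathbb R^d$ is $\phi$, and the standard normal distribution function is $\Phi$. The letters $c,C$ denote positive absolute constants. In asymptotic statements, all parameters may vary along the sequence unless they are said to be fixed.

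## 2 Background

**Noising process.** Let $\nu$ be a distribution on $\mathbb R^d$ with finite second moment, and let $S=(Z_1,\dots,Z_n)\sim\nu^{\otimes n}$. The process $dX_t=-\kappa X_t\,dt+\sqrt2\,d\mathrm B_t$ satisfies $X_t\mid X_0\sim\mathrm N(\alpha_tX_0,\sigma_t^2\mathrm{Id})$. Here $\alpha_t=e^{-\kappa t}$ and $\sigma_t^2=(1-\alpha_t^2)/\kappa$, with $\sigma_t^2=2t$ if $\kappa=0$. The ratio $a_t=\alpha_t/\sigma_t$ decreases from $\infty$ to $0$, and $d\log a_t=-\sigma_t^{-2}dt$. Let $p_t$ and $\hat p_t$ be the densities of $X_t$ started from $\nu$ and from the empirical measure. For $X_0\sim\nu$, let $I_t$ be the mutual information between $X_0$ and $X_t$.

**Score matching.** The denoising and explicit score matching losses are
$$\mathscr L_{\rm DSM}(s,t)=\mathbb E\|s(t,X_t)-\nabla\log p_{t|0}(X_t|X_0)\|^2,\qquad \mathscr L_{\rm ESM}(s,t)=\mathbb E\|s(t,X_t)-\nabla\log p_t(X_t)\|^2 .$$
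A hat indicates that the empirical measure replaces $\nu$. We study two minimizers of $\widehat{\mathscr L}_{\rm DSM}(\cdot,t)$.

- The *empirical score* $\nabla\log\hat p_t$ is the minimizer over all functions.
- The *linear score* is $-(\alpha_t^2\widehat\Sigma+\sigma_t^2\mathrm{Id})^{-1}x$, where $\widehat\Sigma=n^{-1}\sum_iZ_iZ_i^\top$. It is the minimizer over networks $x\mapsto AWx$ with $W\in\mathbb R^{p\times d}$ fixed of full rank and $p\ge d$ (FDDS, Lemma 4.1).

**Benign overfitting.** For an estimator $\hat s$, define the Bayes risk, the training gain and the excess test loss by
$$B_t=\sigma_t^2\mathscr L_{\rm DSM}(\nabla\log p_t,t),\qquad G_t=B_t-\sigma_t^2\,\mathbb E\widehat{\mathscr L}_{\rm DSM}(\hat s,t),\qquad R_t=\sigma_t^2\,\mathbb E\mathscr L_{\rm ESM}(\hat s,t).$$
The expected training and test denoising losses are then $B_t-G_t$ and $B_t+R_t$. The ELBO-weighted versions are
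$$(\mathcal B,\mathcal G,\mathcal R)=\int_\epsilon^\infty(B_t,G_t,R_t)\,\sigma_t^{-2}\,dt,$$
and $\mathcal B=I_\epsilon$ (Appendix A). We take an infinite horizon to remove the initialization terms.

**Definition 2.1.** An estimator *overfits benignly at level $t$* if $G_t/B_t\to1$ and $R_t/B_t\to0$. It does so *under the ELBO weighting* if $\mathcal G/\mathcal B\to1$ and $\mathcal R/\mathcal B\to0$.

This is the definition used in regression, written so that it does not depend on the normalization of the loss. It allows $\mathcal R$ to be unbounded, so our examples are consistent with Theorem 3.1 of FDDS. It concerns losses only: a sampler driven by the empirical score still returns noised training points.

## 3 The fundamental price of overfitting

Our lower bounds hold for every $\nu$ and $n$. They involve the convex function
$$F(g)=\tfrac12\big(e^{2g}-1-2g\big).$$
All proofs are in Appendix B.

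### 3.1 Warm-up: the linear score

**Lemma 3.1.** *The linear score satisfies $\mathcal R\ge d\,F(\mathcal G/d)$. Equality holds up to $o(d)$ if $\nu=\mathrm N(0,\beta\,\mathrm{Id})$ with $\beta a_\epsilon^2$ fixed and $n\ll d$.*

The isotropic model of FDDS is thus the most favorable one for a given gain per coordinate.

### 3.2 A sharp lower bound for the empirical score

The same function governs the unrestricted minimizer.

**Theorem 3.2.** *For every $\nu$, $n$, $d$ and $\epsilon>0$, the empirical score satisfies*
$$\mathcal R\ \ge\ d\,F\left(\Big(\frac{\mathcal G}{d+2}-7\sqrt{\frac{\log(ed)}{d}}\Big)_+\right).$$

We always have $\mathcal G\ge I_\epsilon-\log n$. Hence the excess loss is at least of order $d$ whenever $\log n\le I_\epsilon-cd$ and $d$ is large, whereas FDDS obtain the constant $1/32$. The theorem is stated in terms of the actual gain, so it also covers heterogeneous data for which $\log n>I_\epsilon$ and only part of the distribution is overfitted.

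The function $F$ cannot be improved, even by a bound that also depends on the Bayes risk.

**Proposition 3.3.** *For all $0<g\le b$, there are distributions and sample sizes for which the empirical score satisfies $(\mathcal G,\mathcal B,\mathcal R)/d\to(g,b,F(g))$ as $d\to\infty$.*

**Remark.** No bound of order $d$ holds for all approximate minimizers. By the mixture argument of Theis et al. (2016), the score of $(1-\eta)\hat p_t+\eta p_t$ has integrated empirical and population ESM losses at most $\log\frac1{1-\eta}$ and $\log\frac1\eta$.

### 3.3 Benign overfitting below the limit

As $d\to\infty$, Lemma 3.1 and Theorem 3.2 show that benign overfitting under the ELBO weighting requires $\mathcal B\ll d$. We now show that it can occur throughout this regime. Let $\nu$ be the law of
$$\Theta+\rho\,\zeta,\qquad\zeta\sim\mathrm N(0,\mathrm{Id}/d),\tag{1}$$
with $\Theta,\rho,\zeta$ independent. The signal $\Theta$ has any fixed compactly supported law on $\mathbb R^k\subset\mathbb R^d$. The amplitude $\rho\in[0,1]$ has a fixed law with $0$ in its support and $v:=\mathbb E\rho^2>0$, such as the uniform law.

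**Proposition 3.4.** *Under (1), let $n,d\to\infty$. The empirical score overfits benignly at every level $t$ with $\log n\ll a_t^2\ll d$. If $\log n\ll a_\epsilon^2\ll d$, it also does so under the ELBO weighting, and $\mathcal B\sim va_\epsilon^2/2$.*

Every order $1\ll\mathcal B\ll d$ is reached, for instance with $n=\lceil a_\epsilon^2\rceil$. The mechanism is that a noised training point is recognized by its own component $\rho\zeta$. A fresh point is instead sent to a training point with nearly the same signal and a small amplitude, which is nearly the Bayes prediction.

## 4 Fine-grained analysis on Gaussian data

**Setup.** Let $\nu=\mathrm N(0,\Sigma)$ with $\Sigma\neq0$ arbitrary. Let $\lambda_1\ge\lambda_2\ge\dots$ be the eigenvalues of $\Lambda=a_t^2\Sigma$. Then
$$B_t=\sum_j\frac{\lambda_j}{1+\lambda_j},\qquad I_t=\frac12\sum_j\log(1+\lambda_j).$$

### 4.1 The empirical score

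Let $\Delta_t=I_t-\log n$. The level at which $\Delta_t=0$ is known as the collapse time.

**Theorem 4.1.** *Suppose that $\log(2+\operatorname{Tr}\Lambda)\ll B_t$. For the empirical score:*

1. *$G_t/B_t=\Phi(\Delta_t/\sqrt{B_t})+o(1)$;*
2. *$R_t/B_t\to0$ if and only if $(\Delta_t)_+\ll B_t$.*

*It therefore overfits benignly at level $t$ if and only if*
$$\Delta_t/\sqrt{B_t}\to+\infty\quad\text{and}\quad\Delta_t/B_t\to0 .$$

The training loss collapses on the scale $\sqrt{B_t}$, while the test loss reacts only on the scale $B_t$. For example, take $\Sigma=\mathrm{Id}$ and any $n\to\infty$ with $\log n=O(d)$. The level defined by $I_t=\log n+(\log n)^{3/4}$ is benign. When $\log n$ is of order $d$, so is $G_t$, and Theorem 3.2 therefore has no analogue at a single level.

This example also limits Lemma 3.1 of FDDS. For a fixed score, that lemma bounds the sum of the two ESM losses below by half the expected relative Fisher information of $\hat p_t$ with respect to $p_t$. For the empirical score, the two sides are $R_t/\sigma_t^2$ and $G_t/(2\sigma_t^2)$. The lemma thus fails for the global minimizer, whatever positive constant replaces $1/2$.

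The benign window is narrow. After integration in time, Gaussian data obey a dimension-free bound, in contrast with model (1).

**Proposition 4.2.** *For Gaussian data, the empirical score satisfies $\sqrt{\mathcal R}+\sqrt{\log n}\ge\sqrt{\mathcal B}$. If $\mathcal B\to\infty$ and $\mathcal R\ll\mathcal B$, then $\mathcal G\ll\mathcal B$.*

### 4.2 Linear random feature networks

Define the effective rank $\operatorname{eff}_k(\Sigma)=(\sum_{j>k}\lambda_j)^2/\sum_{j>k}\lambda_j^2$, with $0/0=0$. It does not depend on $t$.

**Theorem 4.3.** *Let $n\to\infty$. The linear score overfits benignly at level $t$ if and only if*
$$n\ll B_t\quad\text{and}\quad\sum_j\min\{\lambda_j^2,\ \lambda_j,\ B_t/n\}\ll B_t.\tag{2}$$
*Such a level exists if and only if*
$$k\ll n\ll\operatorname{eff}_k(\Sigma)\quad\text{for some sequence }k.\tag{3}$$
*In that case, every level with $n\ll\sum_{j>k}\lambda_j\ll\operatorname{eff}_k(\Sigma)$ is benign.*

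**Comparison with regression.** Condition (3) is the condition of Bartlett et al. (2020) for label noise to be harmless to the minimum-norm interpolator, in the form used by Koehler et al. (2021). Regression and score matching therefore tolerate overfitting for the same covariances.

FDDS point out that the score matching solution is unique, which seems to leave no room for a minimum-norm bias. The bias becomes visible in the denoiser, where averaging over the noise acts as a ridge penalty (Bishop, 1995). The learned denoiser vanishes on $\ker\widehat\Sigma$, and its target $\Lambda(\mathrm{Id}+\Lambda)^{-1}$ is automatically aligned with $\Sigma$.

For a concrete case, let $\Sigma$ have $k$ eigenvalues $1/k$ and $d-k$ eigenvalues $1/d$. Every level with $k\ll n\ll a_t^2\ll d$ is benign. The Bayes denoiser recovers asymptotically half of the variance here, so the overfitted model learns a nontrivial signal.

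**Double descent.** The U-shape also depends on the covariance. Let $W\in\mathbb R^{p\times d}$ have independent standard Gaussian entries, and let $\widehat A$ minimize $\widehat{\mathscr L}_{\rm DSM}(x\mapsto AWx,t)$. Write $r(p)=\sigma_t^2\mathscr L_{\rm ESM}(x\mapsto\widehat AWx,t)/d$, so that $r(0)$ is the loss of the zero score.

**Proposition 4.4.** *Fix a sufficiently large integer $M$. Let $d=Mk$, let $\Lambda$ be $M^4$ times an orthogonal projection of rank $k$, and let $k\to\infty$ with $k/n\to1-M^{-3/2}$. Then $1-1/M\le r(0)\le1$ and, with probability tending to one,*
$$r(\lfloor k/100\rfloor)\le r(0)-cM^{-5},\qquad r(4k)\ge c\sqrt M,\qquad r(p)\le4/\sqrt M\ \text{ for }p\ge d .$$

After a shallow first descent, the loss reaches an arbitrarily high peak and then falls to an arbitrarily small value. The expectation over the noise is exact throughout.

## 5 Related works & Conclusion

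**Overfitting in diffusion models.** FDDS is the closest work. Their Theorem 3.1 applies to arbitrary scores, while our sharper bounds concern exact minimizers. Ye et al. (2026) bound the training gain from below for mixture data. Urfin et al. (2026) study double descent for random features with finitely many noise draws per sample, and find benign overfitting only for a single draw. Latourelle-Vigeant et al. (2026) analyze kernel gradient flow and also conclude that interpolation is not benign in their setting. Merger and Goldt (2025) study linear diffusion models with anisotropic data, and Kausik et al. (2024) study overfitting of linear denoisers trained on one noisy copy of low-rank data. To our knowledge, neither the distribution-free law nor the two characterizations above appear in this literature.

**Collapse and information theory.** The collapse time was identified by Biroli et al. (2024), and its description by mutual information is developed by Hunt et al. (2026). Biroli and Mézard (2024) analyze the KL error of kernel density estimators with exponentially many samples. These works use Derrida's random energy model, from which we borrow the fractional moment bound. Part 1 of Theorem 4.1 is related to the importance sampling threshold of Chatterjee and Diaconis (2018) and the all-or-nothing transition of Niles-Weed and Zadik (2020).

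The volume argument for Theorem 3.2 is a soft-minimum version of the Shannon lower bound; see Kostina (2017) for a pointwise form. We combine it with a resolvability bound (Hayashi, 2006). Model (1) exploits hubness (Radovanović et al., 2010), and the sufficiency proof of Theorem 4.3 uses an argument of Halko et al. (2011).

**Conclusion.** For the two exact minimizers, the impossibility result of FDDS can be strengthened to the optimal bound $dF(\mathcal G/d)$, up to lower-order terms. It cannot be extended to Bayes risks of order $o(d)$, nor, for the empirical score, to individual noise levels. We leave open which other model classes obey the same law.

## A Additional Technical Background

### A.1 Rescaling and information identities

In each proof we fix the level, which is $\epsilon$ for integrated quantities, drop the subscript $t$, and multiply the data by $a_t$. A noised test point is then $Y=Z+\xi$ with $\xi\sim\mathrm N(0,\mathrm{Id})$. Let $f$ be its density, and set
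$$\hat f(y)=\frac1n\sum_i\phi(y-Z_i),\qquad\iota(y,z)=\log\frac{\phi(y-z)}{f(y)},\qquad L_i=e^{\iota(Y,Z_i)},\qquad\bar L=\frac1n\sum_iL_i=\frac{\hat f(Y)}{f(Y)} .$$
The Bayes denoiser is $m(y)=y+\nabla\log f(y)$. We have $B=\mathbb E\|Z-m(Y)\|^2$ and $I=\mathbb E\,\iota(Y,Z)=-\mathbb E\log f(Y)-\frac d2\log(2\pi e)$. The empirical denoiser is $\hat m(Y)=\sum_iw_iZ_i$, with $w_i=L_i/(n\bar L)$. We write $\hat Z=Z_K$, where the index $K$ is drawn with probabilities $w_i$.

The I-MMSE formula (Guo et al., 2005) states that $I_\epsilon=\int_\epsilon^\infty B_t\sigma_t^{-2}dt$. For two laws with finite second moments and noised densities $q_t,q_t'$, its mismatched version (Verdú, 2010) states that
$$\mathrm{KL}(q_\epsilon\|q'_\epsilon)=\int_\epsilon^\infty\mathbb E_{q_t}\|\nabla\log q_t-\nabla\log q_t'\|^2\,dt.\tag{4}$$
The empirical loss of the true score is an unbiased estimate of the Bayes risk. Thus, for the empirical score,
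$$\mathcal R=\mathbb E\,\mathrm{KL}(f\|\hat f),\qquad\mathcal G=\mathbb E\,\mathrm{KL}(\hat f\|f),\qquad\mathcal B-\mathcal G\le\log n,\qquad B-G\le2\log n.\tag{5}$$
The two inequalities follow from the I-MMSE formula for the empirical measure, whose entropy is at most $\log n$. The last one also uses that the minimum mean-square error, before rescaling, is nonincreasing in $a_t$.

By symmetry, $\mathcal G=\mathbb E\log(\hat f/f)(Z_1+\xi)$. Jensen's inequality over $Z_2,\dots,Z_n$ gives
$$\mathcal G\le\mathbb E\log\big(1+e^{\iota(Y,Z)}/n\big)\le\log2+\mathbb E(\iota(Y,Z)-\log n)_+.\tag{6}$$
Keeping only the largest term of $\hat f$ gives
$$\mathcal R+\mathcal B\le\log n+\tfrac12\big(\mathbb E\min_i\|Y-Z_i\|^2-d\big).\tag{7}$$

### A.2 Random codes and random matrices

We use Gaussian random coding (Cover and Thomas, 2006, Chapter 10). Fix $0<D\le V$, let $Y\sim\mathrm N(0,V\,\mathrm{Id})$, and let $C_1,\dots,C_N\sim\mathrm N(0,(V-D)\mathrm{Id})$, all independent. If $\liminf d^{-1}\log N>\frac12\log(V/D)$, then $\limsup d^{-1}\mathbb E\min_i\|Y-C_i\|^2\le D$.

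For an $N\times k$ standard Gaussian matrix $X$ with $k\le N$, we use three facts (Halko et al., 2011; Couillet and Liao, 2022).

- If $N>k+1$, then $\mathbb E\operatorname{Tr}(X^\top X)^{-1}=k/(N-k-1)$.
- With probability tending to one, all singular values lie within $\sqrt k+o(\sqrt N)$ of $\sqrt N$.
- If $k/N\to y\in(0,1)$, the spectral measure of $X^\top X/N$ converges to the Marchenko–Pastur law. Its density is $\sqrt{(y_+-x)(x-y_-)}/(2\pi yx)$ on $[y_-,y_+]$, where $y_\pm=(1\pm\sqrt y)^2$. The integral of $x^{-2}$ against it is $(1-y)^{-3}$.

## B Omitted Proofs

### B.1 Proof of Lemma 3.1

Let $\Omega=(\mathrm{Id}+n^{-1}\sum_iZ_iZ_i^\top)^{-1}$. The linear score is the score of $\mathrm N(0,\Omega^{-1})$. Its training loss $\operatorname{Tr}(\mathrm{Id}-\Omega)$ integrates to $-\frac12\log\det\Omega$. Set $g_S=(I+\frac12\log\det\Omega)/d$, so that $\mathbb Eg_S=\mathcal G/d$. With $P=\mathbb EYY^\top$,
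$$\mathrm{KL}\big(f\,\|\,\mathrm N(0,\Omega^{-1})\big)=\tfrac12\operatorname{Tr}(\Omega P)-\tfrac d2-dg_S .$$
The Gaussian maximum entropy bound gives $\det P\ge e^{2I}$. By the AM–GM inequality, $\operatorname{Tr}(\Omega P)\ge d\det(\Omega P)^{1/d}\ge de^{2g_S}$. The divergence is therefore at least $dF(g_S)$, and (4) and Jensen's inequality prove the bound.

In the isotropic case, write $P=e^{2g}\mathrm{Id}$. The sample covariance has rank at most $n$, so by concavity the expected integrated training loss is at most $\frac n2\log(1+e^{2g}d/n)=o(d)$. Hence $\mathcal G/d\to g$. Since $\operatorname{Tr}(\Omega P)\le de^{2g}$, we get $\mathcal R\le dF(g)+o(d)$. ∎

### B.2 Proof of Theorem 3.2

Fix the dataset. With $N=n(2\pi)^{d/2}$, write $f=e^{-u}/N$ and $\hat f=e^{-D}/N$, so that $e^{-D(y)}=\sum_ie^{-\|y-Z_i\|^2/2}$. Expectations of functions of $y$ are taken under $f$. Let $\delta=\sqrt{\log(ed)/d}$, and note that $d^{-1/2}\le\delta\le1$.

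**Step 1: a volume bound.** Define the increasing bijection of $\mathbb R$
$$\psi(x)=\min_{0<\theta\le1}\Big\{\theta x-\frac d2\log\theta\Big\}=\begin{cases}x,&x\le d/2,\\ \frac d2+\frac d2\log\frac{2x}d,&x>d/2.\end{cases}$$
Subadditivity of $x\mapsto x^\theta$ gives $\int e^{-\theta D}\le N\theta^{-d/2}$. Markov's inequality, optimized over $\theta$, then yields
$$\operatorname{Leb}\{\psi(D)\le x\}\le Ne^x\qquad(x\in\mathbb R).\tag{8}$$
Let $\gamma=(\psi(D)/d-\frac12)_+$ and $\bar\gamma=\mathbb E\gamma$. The formula for $\psi$ gives
$$D-\psi(D)=dF(\gamma).\tag{9}$$

**Step 2: comparing $u$ with $\psi(D)$.** We have
$$\mathbb E\frac{e^{u-\psi(D)}}{(1+d\gamma)^2}=\frac1N\int\frac{e^{-\psi(D)}}{(1+d\gamma)^2}\le1+\sum_{k\ge0}\frac e{(1+k)^2}<6 .$$
Indeed, $\psi(D)=D$ on $\{\gamma=0\}$, so this set contributes at most $1$. By (8), the set $\{k<d\gamma\le k+1\}$ contributes at most $e/(1+k)^2$. Moreover,
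$$(u-\psi(D))_+\le\log\Big(1+\frac{e^{u-\psi(D)}}{(1+d\gamma)^2}\Big)+2\log(1+d\gamma).$$
Jensen's inequality gives
$$\mathbb E(u-\psi(D))_+\le\log7+2\log(1+d\bar\gamma)\le2d\delta^2+2\bar\gamma.\tag{10}$$

**Step 3: the training gain.** We have $\iota(Y,Z)-\log n=u(Y)-\|\xi\|^2/2$, and $\|\xi\|^2/2$ has mean and variance $d/2$. By (6) and (10),
$$\mathcal G\le\log2+\sqrt{d/2}+\mathbb E(u-d/2)_+\le\log2+\sqrt{d/2}+d\bar\gamma+2d\delta^2+2\bar\gamma\le(d+2)\bar\gamma+4d\delta .$$
Thus $\bar\gamma\ge\mathcal G/(d+2)-4\delta$ for every dataset.

**Step 4: the test loss.** By (9), (10) and convexity of $F$,
$$\tfrac1d\mathrm{KL}(f\|\hat f)=\tfrac1d\mathbb E[D-u]\ge F(\bar\gamma)-2\delta^2-2\delta^2\bar\gamma .$$
If $\bar\gamma\ge3\delta$, the inequality $F'(x)\ge2x$ gives
$$F(\bar\gamma)-F(\bar\gamma-3\delta)\ge6\delta\bar\gamma-9\delta^2\ge3\delta\bar\gamma\ge2\delta^2\bar\gamma+2\delta^2 .$$
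Since the divergence is nonnegative, $\mathrm{KL}(f\|\hat f)\ge dF((\bar\gamma-3\delta)_+)$ in all cases. Insert Step 3 and average over the dataset. ∎

### B.3 Proof of Proposition 3.3

Fix $\eta\in(0,1)$. In rescaled units, take
$$\nu=(1-\eta)\,\mathrm N\big(0,(e^{2b}-1)\mathrm{Id}\big)+\eta\,\mathrm N\big(0,(e^{2b}-e^{2g})\mathrm{Id}\big),\qquad n=\lceil e^{(b-g+2\eta)d}\rceil .$$
The maximum entropy bound gives $\mathcal B\le bd$, and conditioning on the component gives $\mathcal B\ge(1-\eta)bd$. By (5), $\liminf\mathcal G/d\ge g-O(\eta)$, where constants may depend on $b$.

With probability tending to one, at least $e^{(b-g+\eta)d}$ samples come from the second component. If this happens and $Z$ comes from the first, we apply random coding with $V=e^{2b}$ and $D=e^{2g}$. For all other component labels, the conditional mean of $\|Y-Z_1\|^2$ is at most $2e^{2b}d$. Hence
$$\limsup d^{-1}\mathbb E\min_i\|Y-Z_i\|^2\le e^{2g}+O(\eta),$$
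and (7) gives $\limsup\mathcal R/d\le F(g)+O(\eta)$.

Letting $\eta\to0$ slowly enough, we obtain $\mathcal B/d\to b$, $\liminf\mathcal G/d\ge g$ and $\limsup\mathcal R/d\le F(g)$. As $F$ is strictly increasing on $[0,\infty)$, Theorem 3.2 forces both limits. ∎

### B.4 Proof of Proposition 3.4

Revealing $(\Theta,\rho)$ can only decrease the Bayes risk and the mutual information. Since $a^2\ll d$,
$$B\ge\mathbb E\frac{a^2\rho^2}{1+a^2\rho^2/d}=(v+o(1))a^2,\qquad I\ge\frac d2\,\mathbb E\log\Big(1+\frac{a^2\rho^2}d\Big)=\Big(\frac v2+o(1)\Big)a^2 .$$
By (5), the training loss is negligible in both settings.

Let $j$ minimize $\|\Theta-\Theta_i\|^2+\rho_i^2$ over the training points. This minimum is bounded and tends to zero almost surely, because $(\Theta,0)$ lies in the support of the law of $(\Theta_i,\rho_i)$. The index $j$ is independent of all Gaussian variables, so
$$\mathbb E\|Y-Z_j\|^2-d=\mathbb E\|Z-Z_j\|^2=(v+o(1))a^2 .$$
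Now (7) gives $\mathcal R+\mathcal B\le(v/2+o(1))a^2$, which proves the ELBO statement.

At a single level, $B+R\le D:=\mathbb E\|Z-\hat Z\|^2$. The weights $w_i$ minimize $\sum_iw_i(\|Y-Z_i\|^2/2+\log w_i)$ over probability vectors. Therefore $\sum_iw_i\|Y-Z_i\|^2\le\|Y-Z_j\|^2+2\log n$, and expanding $Y=Z+\xi$ gives
$$D\le(v+o(1))a^2+2\,\mathbb E\langle\xi,\hat Z-Z\rangle .$$
The directions of the $n$ vectors $Z_i-Z$ are independent of $\xi$. By Cauchy–Schwarz and the bound $C\log n$ on the expected maximum of $n$ squared standard Gaussians, the last term is at most $C\sqrt{D\log n}$. Hence $D\le(v+o(1))a^2$ and $R=o(B)$. ∎

### B.5 Proof of Theorem 4.1

The hypothesis implies $B\to\infty$. Let $H=\Lambda(\mathrm{Id}+\Lambda)^{-1}$, whose eigenvalues $h_j\in[0,1)$ sum to $B$. Then $m(Y)=HY$. The residual $U=Z-HY\sim\mathrm N(0,H)$ is independent of $Y$, and $s:=\nabla\log f(Y)=HY-Y\sim\mathrm N(0,\mathrm{Id}-H)$.

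In an eigenbasis, $\iota(Y,Z)-I=\frac12\sum_j(Y_j^2/(1+\lambda_j)-\xi_j^2)$. Factoring each difference of squares shows that this has the law of $\sum_j\sqrt{h_j}\,g_jg_j'$, with independent standard Gaussians $g_j,g_j'$. Thus $(\iota(Y,Z)-I)/\sqrt B$ is asymptotically standard normal by the Berry–Esseen theorem. Also,
$$\mathbb Ee^{\theta(\iota(Y,Z)-I)}=\prod_j(1-\theta^2h_j)^{-1/2}\le e^{\theta^2B}\qquad(0\le\theta\le\tfrac12).\tag{11}$$

**Step 1: the training loss.** In this step only, let $Y=Z_1+\xi$. By symmetry we could equally noise a uniformly chosen training point. Its index and $K$ would then be independent and identically distributed given $(S,Y)$. It follows that $(Y,Z_K)$ has the law of $(Y,Z_1)$, and that
$$\frac{B-G}B=\mathbb EQ,\qquad Q=\frac{\|Z_1-Z_K\|^2}{2B},\qquad\mathbb EQ^2\le\frac{4\,\mathbb E\|U\|^4}{B^2}\le12 .$$
Let $A=\{\bar L\ge B^{-1/2}\}$. Then $\mathbb P(A^c)=\mathbb E\int\hat f\,\mathbf 1\{\hat f<B^{-1/2}f\}\le B^{-1/2}$.

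For $i\ge2$ and given $(Y,Z_1)$, the weight $L_i$ has mean one and changes the law of $Z_i$ into the posterior $\mathrm N(HY,H)$. Using $w_i\le L_i/L_1$, and $w_i\le\sqrt B\,L_i/n$ on $A$, we obtain for each $\eta>0$
$$\mathbb P(K\ne1,\ L_1\ge nB)\le B^{-1},\qquad\mathbb P(K=1,\ L_1\le n/B,\ A)\le B^{-1/2},$$
$$\mathbb P(K\ne1,\ |Q-1|>\eta,\ A)\le\sqrt B\ \mathbb P\Big(\Big|\frac{\|U-U'\|^2}{2B}-1\Big|>\eta\Big)\le\frac2{\eta^2\sqrt B},$$
where $U'$ is an independent copy of $U$. Asymptotic normality gives $\mathbb P(n/B<L_1<nB)\to0$. Therefore $Q-\mathbf 1\{L_1\le n\}\to0$ in probability, and also in mean by the second moment bound. We conclude that $\mathbb EQ=\Phi(-\Delta/\sqrt B)+o(1)$, which is part 1.

**Step 2: identities for the test loss.** From now on $Y$ is independent of $S$. Let $\hat s=\nabla\log\hat f(Y)$ and $\hat U=\hat Z-HY$, so that $\mathbb E[\hat U\mid S,Y]=\hat s-s$. We have $d+\operatorname{div}\hat s=\sum_iw_i\|Z_i-\hat m\|^2$. Integration by parts gives $\mathbb E\operatorname{div}\hat s=-\mathbb E\langle\hat s,s\rangle$. Hence
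$$\mathbb E\|Y-\hat Z\|^2=d+\mathbb E\langle\hat s,\hat s-s\rangle=d+R+\mathbb E\langle s,\hat U\rangle.\tag{12}$$
Since $\hat Z-Y=\hat U+s$ and $\mathbb E\|s\|^2=d-B$, this is equivalent to
$$R=\mathbb E\langle\hat U,\hat U+s\rangle-B.\tag{13}$$

Let $\chi$ be an affine vector field whose coefficients may depend on $Y$. We apply Gaussian integration by parts in $Z_i$ to $\mathbb E[w_i\langle Z_i,(\mathrm{Id}+\Lambda)^{-1}\chi(Z_i)\rangle]$, using $\nabla_{Z_i}w_i=w_i(1-w_i)(Y-Z_i)$. Summing over $i$ and rearranging gives
$$\mathbb E\langle\hat U,\chi(\hat Z)\rangle=\mathbb E\operatorname{Tr}(H\nabla\chi)+\mathbb E\sum_iw_i^2\langle Z_i-Y,H\chi(Z_i)\rangle .$$
With $\chi(z)=z-Y$ and (13), we get the exact formula
$$R=\mathbb E\sum_iw_i^2\,\|H^{1/2}(Z_i-Y)\|^2 .$$
With $\chi=s$, Cauchy–Schwarz and $\sum_iw_i^2\le1$ then give
$$\mathbb E\langle s,\hat U\rangle\le\big(R\ \mathbb E\langle s,Hs\rangle\big)^{1/2}\le\sqrt{RB}.\tag{14}$$

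**Step 3: necessity in part 2.** By Jensen's inequality, $\mathbb E\,\iota(Y,\hat Z)\le\log\mathbb E\sum_iL_i=\log n$. The left side equals $I-\frac12(\mathbb E\|Y-\hat Z\|^2-d)$. With (12) and (14), this gives
$$2\Delta\le R+\sqrt{RB}.$$
Thus $R\ll B$ implies $\Delta_+\ll B$.

**Step 4: bounding $R$ by its time integral.** Let $\mathcal R=\mathbb E\,\mathrm{KL}(f\|\hat f)$ at the current level. If $Y$ were drawn from $\hat f$ given $S$, the pair $(Y,\hat Z)$ would have the law of $(Z+\xi,Z)$. By data processing, the actual law of $(Y,\hat Z)$ therefore has divergence at most $\mathcal R$ with respect to that law.

For $0<\theta\le1/5$, integrating out $s$ and using $-\log(1-x)\le x+x^2$ on $[0,\frac12]$ gives
$$\log\mathbb Ee^{\theta(\langle U,U+s\rangle-B)}\le-\theta B-\frac12\sum_j\log\big(1-(2\theta+\theta^2)h_j\big)\le3\theta^2B .$$
The Donsker–Varadhan inequality and (13) yield
$$R\le\mathcal R/\theta+3\theta B\qquad(0<\theta\le1/5).\tag{15}$$

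**Step 5: sufficiency in part 2.** Suppose that $\Delta_+\ll B$. By (15), it suffices to prove $\mathcal R\ll B$. Fix $\eta\in(0,\frac13)$, and for $r\in[-\eta,0]$ let the argument $r$ indicate that $e^{2r}\Lambda$ replaces $\Lambda$.

We have $e^{-2\eta}B\le B(r)\le B$. By (4) and (15), $\mathcal R'(r)=R(r)\le5\mathcal R(r)+B$ almost everywhere, so
$$\mathcal R\le e^{5\eta}\big(\mathcal R(-\eta)+\eta B\big).\tag{16}$$
Also $I'(r)=B(r)$ gives $I(-\eta)\le I-\eta B/2$. Hence eventually $I(-\eta)\le\log n-2x$, where $x=\eta B/6$.

Work now at level $-\eta$. By (11), $\mathbb P(\iota(Y,Z)>\log n-x)\le e^{-x^2/(4B)}$. Given $Y$, the average of the variables $L_i\mathbf 1\{L_i\le ne^{-x}\}$ has mean $1-\mathbb P(\iota(Y,Z)>\log n-x\mid Y)$ and variance at most $e^{-x}$. Markov's inequality gives
$$\mathbb P(\bar L<\tfrac12)\le2\big(e^{-x^2/(4B)}+e^{-x/2}\big)\le4e^{-c\eta^2B}.$$
On this event we use $-\log\bar L\le-n^{-1}\sum_i\iota(Y,Z_i)$. Each term
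$$\iota(Y,Z_i)=I+\langle Y,Z_i\rangle-\tfrac12\|Z_i\|^2-\tfrac12\langle Y,HY\rangle$$
has $L^2$ norm at most $C(1+\operatorname{Tr}\Lambda)=e^{o(B)}$. Cauchy–Schwarz now gives $\mathcal R(-\eta)=-\mathbb E\log\bar L\le\log2+o(1)$. By (16), $\limsup\mathcal R/B\le\eta e^{5\eta}$, and $\eta$ is arbitrary. ∎

### B.6 Proof of Proposition 4.2

For $0<\theta\le1$, a Gaussian integral gives
$$\mathbb E\log\mathbb E[L_1^\theta\mid Y]=\theta I-\frac12\sum_j\Big[\log(1+\theta\lambda_j)+\frac{\theta(1-\theta)\lambda_j}{1+\theta\lambda_j}\Big].$$
By concavity, $\frac{(1-\theta)\lambda}{1+\theta\lambda}\ge\log\frac{1+\lambda}{1+\theta\lambda}$ and $\log(1+\theta\lambda)\ge\theta\log(1+\lambda)$. Each bracket is therefore at least $\theta(2-\theta)\log(1+\lambda_j)$, and the right side is at most $-\theta(1-\theta)I$. Since $\bar L^\theta\le n^{-\theta}\sum_iL_i^\theta$, Jensen's inequality gives
$$\mathcal R=-\mathbb E\log\bar L\ge(1-\theta)\big(I-\theta^{-1}\log n\big).$$
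The supremum over $\theta$ is $(\sqrt I-\sqrt{\log n})_+^2$, which proves the first claim.

If $\mathcal R\ll I$, it follows that $\Delta_+\ll I$. The variance of $\iota(Y,Z)$ is $B\le2I$, so (6) gives $\mathcal G\le\log2+\Delta_++\sqrt{2I}\ll I$. ∎

### B.7 Proof of Theorem 4.3

Work in an eigenbasis of $\Lambda$. The $j$-th coordinates of the training points form a vector $\sqrt{\lambda_j}\,g_j$, where the $g_j\in\mathbb R^n$ are independent standard Gaussians. Let $h_j=\lambda_j/(1+\lambda_j)$, $\Gamma=\sum_jh_jg_jg_j^\top$ and $\tau=B/n$, and let $E$ be the sum in (2). With $\Omega$ as in B.1, the learned denoiser is $\mathrm{Id}-\Omega$, and
$$B-G=\mathbb E\operatorname{Tr}(\mathrm{Id}-\Omega),\qquad B+R=\mathbb E\operatorname{Tr}(\Omega^2\Lambda)+\mathbb E\operatorname{Tr}\big((\mathrm{Id}-\Omega)^2\big).\tag{17}$$

**Step 1: $G/B\to1$ if and only if $\tau\to\infty$.** The matrix $\mathrm{Id}-\Omega$ has rank at most $n$ and eigenvalues in $[0,1]$, so $B-G\le n$. For the converse, let $x_i$ be the eigenvalues of $\Gamma/n$. The Gram matrix of the data dominates $\Gamma$. Moreover, $\mathbb E\sum_ix_i=B$ and $\mathbb E\sum_ix_i^2=B^2/n+(1+1/n)\sum_jh_j^2\le B(\tau+2)$. By Cauchy–Schwarz,
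$$B-G\ge\mathbb E\sum_i\frac{x_i}{1+x_i}\ge\frac{(\mathbb E\sum_ix_i)^2}{\mathbb E\sum_ix_i(1+x_i)}\ge\frac B{3+\tau}.$$

**Step 2: sufficiency of (2).** Let $k$ be the number of eigenvalues above $\tau$, and let $T=\sum_{j>k}\lambda_j$. Once $\tau\ge1$ we have $k\tau\le E$, so $k\ll n$. Also $T\le B+E$, because $\lambda_j-h_j\le\min(\lambda_j^2,\lambda_j)$.

For a fresh point $Z$, we use $\Omega^2\preceq\Omega$ and
$$\langle Z,\Omega Z\rangle=\min_{u\in\mathbb R^n}\Big\{\big\|Z-\sum_iu_iZ_i\big\|^2+n\|u\|^2\Big\}.$$
Choose the vector $u$ of least norm that cancels the first $k$ coordinates. It is independent of the other coordinates, and $\mathbb E\|u\|^2=k/(n-k-1)=o(1)$. By (17),
$$B+R\le T+(T+n)\,\mathbb E\|u\|^2+n\le(1+o(1))B .$$

**Step 3: necessity of (2).** By Step 1 we may assume $\tau\to\infty$. The matrix $\Omega^2$ dominates the projection onto the orthogonal complement of the data, so
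$$B+R\ge\mathbb E\operatorname{dist}(Z,\operatorname{span}S)^2=\mathbb E\min_u\sum_j\lambda_j\big(g_{0j}-\langle u,g_j\rangle\big)^2,$$
with fresh standard Gaussians $g_{0j}$. The right side is nondecreasing in each $\lambda_j$, so we may replace $\lambda_j$ by $\tilde\lambda_j=\min(\lambda_j,\tau/8)$. It then equals $\operatorname{Tr}\tilde\Lambda-\mathbb E\operatorname{Tr}(\Pi\tilde\Lambda)$, where $\Pi$ projects onto the span of the modified data.

For each unit vector $e$, Bernstein's inequality gives $\mathbb P(|\langle e,\Gamma e\rangle-B|>B/4)\le2e^{-cB}$. A union bound over a $1/4$-net of size $9^n$ shows that $\Gamma\succeq(B/2)\mathrm{Id}$ with probability $1-o(1)$. The modified Gram matrix $\tilde\Gamma$ dominates $\Gamma$ once $\tau\ge8$. On this event,
$$\operatorname{Tr}(\Pi\tilde\Lambda)=\sum_j\tilde\lambda_j^2\langle g_j,\tilde\Gamma^{-1}g_j\rangle\le\frac2B\sum_j\tilde\lambda_j^2\|g_j\|^2 .$$
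In all cases $\operatorname{Tr}(\Pi\tilde\Lambda)\le n\tau/8\le B$. Therefore
$$R\ge\sum_j\big(\tilde\lambda_j-2\tilde\lambda_j^2/\tau-h_j\big)-o(B).$$
Take $\tau\ge32$. If $\lambda_j\le\tau/8$, the summand is $\lambda_j^2\big(\frac1{1+\lambda_j}-\frac2\tau\big)\ge\frac14\min(\lambda_j^2,\lambda_j)$. Otherwise it is at least $3\tau/32-1\ge\tau/16$. Thus $R\ge E/16-o(B)$, and $R\ll B$ implies $E\ll B$.

**Step 4: equivalence with (3).** Assume (2), and take $k$ and $T$ as in Step 2. Then $T\ge B-k$ and $\sum_{j>k}\lambda_j^2\le\tau E\ll B^2/n$, which gives (3).

Conversely, assume (3). As $a_t$ ranges over $(0,\infty)$, there is a level at which $T=\sum_{j>k}\lambda_j$ satisfies $n\ll T\ll\operatorname{eff}_k(\Sigma)$. At any such level, $\sum_{j>k}\lambda_j^2=T^2/\operatorname{eff}_k(\Sigma)\ll T$. Hence $B\ge\sum_{j>k}(\lambda_j-\lambda_j^2)=(1-o(1))T\gg n$, and $E\le kB/n+o(T)\ll B$. This is (2). ∎

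### B.8 Proof of Proposition 4.4

Let $\mu=M^4$ and $\omega=M^{3/2}$, so that $\mu/M=\omega^2$. For $p\le d$, let $V=W^\top(WW^\top)^{-1/2}$, $\Lambda_p=V^\top\Lambda V$ and $\Omega_p=(\mathrm{Id}+\widehat\Lambda_p)^{-1}$, where $\widehat\Lambda_p$ is the sample covariance of the points $V^\top Z_i$. By Lemma 4.1 of FDDS, the learned score is $-V\Omega_pV^\top y$. Hence
$$d\,r(p)=\operatorname{Tr}(\mathrm{Id}+\Lambda)^{-1}+\operatorname{Tr}\big(\Omega_p^2(\mathrm{Id}+\Lambda_p)\big)-2\operatorname{Tr}\Omega_p.\tag{18}$$
The first term is $d\,r(0)$ and lies in $[d-k,d]$. The estimates below hold with probability tending to one, by the facts in A.2.

**Case 1** ($p=\lfloor k/100\rfloor$). As $p\le n/100$, we have $\frac23\Lambda_p\preceq\widehat\Lambda_p\preceq2\Lambda_p$. Thus $\mathrm{Id}+\Lambda_p\preceq\frac32\Omega_p^{-1}$, and (18) gives
$$r(0)-r(p)\ge\frac{\operatorname{Tr}\Omega_p}{2d}\ge\frac p{2d(1+2\mu)}\ge cM^{-5}.$$

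**Case 2** ($p=4k$). The singular values of $W$ are within constant factors of $\sqrt d$. Those of its restriction to the range of $\Lambda$ are within constant factors of $\sqrt k$. So $\Lambda_p$ has $k$ nonzero eigenvalues, all in $[c\omega^2,C\omega^2]$.

On the range of $\Lambda_p$, write $\widehat\Lambda_p=\Lambda_p^{1/2}(X^\top X/n)\Lambda_p^{1/2}$, with $X$ an $n\times k$ standard Gaussian matrix. The Marchenko–Pastur law with ratio $1-1/\omega$ has lower edge at most $\omega^{-2}$ and density at least $c\omega$ on $[\frac32\omega^{-2},2\omega^{-2}]$. Hence at least $ck/\omega$ eigenvalues of $\widehat\Lambda_p$ on this range are at most $2C$. It follows that $\operatorname{Tr}(\Omega_p^2\Lambda_p)\ge c\omega k$, and (18) gives $r(4k)\ge(c\omega-8)/M\ge c'\sqrt M$.

**Case 3** ($p\ge d$). The learned score is exact on $\ker\Lambda$. On the range of $\Lambda$, the sample covariance has eigenvalues $\mu x_j$, where $x_1,\dots,x_k$ are those of a matrix $X^\top X/n$ as above. Therefore
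$$d\,r(p)=(1+\mu)\sum_j\Big(\frac1{1+\mu x_j}-\frac1{1+\mu}\Big)^2\le\sum_j\frac{2\mu}{(1+\mu x_j)^2}+\frac k\mu\le k\Big(\frac{2\omega^3+1}\mu+o(1)\Big).$$
Since $\omega^3/\mu=\sqrt M$ and $d=Mk$, we obtain $r(p)\le4/\sqrt M$. ∎
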